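# An Exact Threshold for Efficiency Gains from Studies with Disparate Outcome Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Two studies of the same treatments often record their outcomes on different scales. Suppose the conditional means are related by a covariate-dependent slope $\alpha$ and intercept $\beta$. Parikh et al. (2025) concluded that the auxiliary study improves asymptotic efficiency only when both functions are known. In fact the efficiency bound typically drops when $\alpha$ is unknown, and with three or more arms it drops when both are unknown. We determine exactly when this gain can be guaranteed under an entropy assumption.

Let $H$ bound the metric entropy of the slope and of the covariate density ratio, and put $\Lambda=\limsup_{\varepsilon\to0}\int_{\varepsilon^2}^{\varepsilon}\sqrt{H(v)}\,dv$. For studies of comparable size, with outcome regressions of entropy exponent $\omega>2$, the guaranteed share of the gain is of order $1/(1+\Lambda^2)$. It is the whole gain if and only if $\Lambda=0$, a condition strictly weaker than finiteness of Dudley's integral. It is zero if and only if $\Lambda=\infty$. For slopes beyond the threshold, we find the exact order of the auxiliary sample size that restores the gain.

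## 1 Introduction

Combining studies can sharpen a causal estimate, but the studies may not measure the same outcome. Trials of medication for opioid use disorder, for example, score withdrawal with either a self-reported or a clinician-rated instrument. Parikh et al. (2025) formalized this problem for a primary outcome $Y$ and an auxiliary outcome $W$ that are never observed together. They assumed
$$\mathbb E[Y(t)\mid X]=\alpha(X)\,\mathbb E[W(t)\mid X]+\beta(X).$$
Their Theorems 2–4 state that the efficiency bound improves if $\alpha$ and $\beta$ are known and does not improve if $\alpha$ is unknown. Under an entropy assumption on $\alpha$, they obtain benefits that vanish as the sample grows.

The link supplies one equation per arm, so it restricts the data whenever there are more arms than unknown coefficients. That restriction involves a product of unknown functions, which may be too hard to learn. This leads to our question: *how complex can an unknown link be before the auxiliary study stops improving first-order precision?*

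**Contributions.**

- We give the efficiency bounds for any number of arms (Theorem 1). This is a short calculation of a known type. It corrects Theorem 3 of Parikh et al. and supplies our benchmark.
- Our main result (Theorem 2) gives a necessary and sufficient entropy condition for guaranteeing the whole gain, and another for guaranteeing any of it. For polynomial entropy $\varepsilon^{-\omega_\alpha}$, the gain is attained whenever $\omega_\alpha<2$, however large the exponent $\omega$ of the outcome regressions. Product-rate arguments need $\omega_\alpha\omega<4$.
- For $\omega_\alpha>2$, we determine how large the auxiliary study must be (Theorem 3).

Section 2 reviews related work and Section 3 fixes notation. Section 4 contains the results and the estimator, Section 5 gives examples, and Section 6 concludes. Proofs are in Appendices A–C.

## 2 Relevant Literature

Three lines of work bear on our results.

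**Efficiency Bounds for Data Integration.** General theories cover shared conditional distributions (Li and Luedtke, 2023; Graham et al., 2024), restrictions on outcome means (Li, 2024), and shared conditional functionals (Xu et al., 2026). With two arms and known $\beta$, the link says that a ratio of conditional means is shared. G. Wang et al. (2024) and Cao and Yang (2025) derive efficient estimators under that assumption, subject to conditions on products of nuisance errors. We therefore claim little novelty for Theorem 1. N. Wang et al. (2026) treat differing outcomes when the studies share a secondary outcome. Like theirs, our estimator is a control-variate adjustment (Yang and Ding, 2020).

**Attainability of Bounds.** An efficiency bound need not be attainable (Ritov and Bickel, 1990). In other problems, control of one nuisance class can replace a product-rate condition. Hirshberg and Wager (2021) show this for linear functionals, using balancing weights over a Donsker class. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) improve on the product rate in partially linear models and study the minimax rates. In our problem the root-$n$ rate is always available from the primary study, and the question concerns the leading constant. To our knowledge, the criterion $\Lambda$ and the thresholds in Theorems 2 and 3 are new.

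**Proof Techniques.** We choose weights by defensive forecasting (Vovk et al., 2005), applied to a chain of nets (Dudley, 1967; Cesa-Bianchi and Lugosi, 1999). Our lower bounds perturb two nuisance functions with common signs (Robins et al., 2009; Balakrishnan et al., 2023) and use the second-moment method (Ingster and Suslina, 2003). Reaching the exact threshold requires perturbing many scales at once.

## 3 Preliminaries

**Setup and Notations.** Study $S=s\in\{0,1\}$ supplies $n_s$ independent copies of $O=(X,T,V)$ from a law $P_s$, and the two samples are independent. The outcome $V$ is $Y$ in the primary study ($s=0$) and $W$ in the auxiliary study ($s=1$). The treatment $T$ takes values in $\{0,\dots,J-1\}$. Write $P=(P_0,P_1)$ and $n=n_0+n_1$. Limits are taken as $n_0\to\infty$, with $n_1$ a function of $n_0$ and $n_0/n_1\to\lambda\in[0,\infty)$.

Let $\mu_{st}(x)$ and $\sigma^2_{st}(x)$ be the conditional mean and variance of $V$ in arm $t$ of study $s$, and let $\mu_s=(\mu_{st})_t\in\mathbb R^J$. Let $e_{st}(x)=P_s(T=t\mid X=x)$ and $\zeta=dP_0^X/dP_1^X$. For a fixed contrast $c$ with $\mathbf 1^\top c=0$, the target is the average treatment effect in the primary population,
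$$\tau=\mathbb E_0[c^\top\mu_0(X)].$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\nu)$, where $\nu$ is a known reference probability measure. The constant $C$ may change from line to line.

**Assumptions & Identification.** For a known constant $K\ge1$ we assume:

- **A.1** *(Ignorability)* $V$ is the potential outcome of the treatment received. The potential outcomes are independent of $S$ given $X$, and of $T$ given $(X,S)$.
- **A.2** *(Positivity)* $e_{st}\ge1/K$, and $\zeta$ and both densities $dP_s^X/d\nu$ lie in $[1/K,K]$.
- **A.3** *(Moments)* $|\mu_{st}|\le K$, $\ \sigma_{st}^2\in[1/K,K]$, and $\mathbb E_s[e^{V^2/K}\mid X,T]\le K$.
- **A.4** *(Treatment probabilities)* The $e_{st}$ are known, or can be estimated from $m$ units with $L^2(\nu)$ error $O_p(m^{-1/2})$.

A.1 and A.2 give $\tau$ its causal meaning. A.3 allows Gaussian errors, as well as heteroskedastic and non-Gaussian ones.

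**Influence Function.** Define $Z_s\in\mathbb R^J$ and two diagonal matrices by
$$Z_{st}=\mu_{st}+\frac{1\{T=t\}}{e_{st}}(V-\mu_{st}),\qquad \Sigma_0=\operatorname{diag}\Big(\frac{\sigma^2_{0t}}{e_{0t}}\Big),\qquad \Sigma_1=\lambda\zeta\operatorname{diag}\Big(\frac{\sigma^2_{1t}}{e_{1t}}\Big).$$
With primary data alone, the efficient influence function is $c^\top Z_0-\tau$. On the $\sqrt{n_0}$ scale the efficiency bound is
$$\mathbb V_0=\operatorname{Var}_0(c^\top\mu_0)+\mathbb E_0[c^\top\Sigma_0c].$$

## 4 Data Integration with an Unknown Outcome Link

- **A.5** *(Outcome link)* $\mu_0(x)=\alpha(x)\mu_1(x)+\beta(x)\mathbf 1$, with $|\alpha|,|\beta|\le K$.

### 4.1 Assumption Sets on $\alpha$ and $\beta$

We keep the three cases of Parikh et al. Each determines a space $R(x)$ of weight vectors that eliminate the unknown coefficients from the link.

| Case | Known | $R(x)$ |
|---|---|---|
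| A.5(a) | $\alpha$ and $\beta$ | $\mathbb R^J$ |
| A.5(b) | $\beta$ | $\{\mu_1(x)\}^\perp$ |
| A.5(c) | neither | $\{\mu_1(x),\mathbf 1\}^\perp$ |

Case (a) becomes a common-outcome problem after rescaling $W$, so we concentrate on (b) and (c). Let $E=\mathbb R^J$ in case (b) and $E=\mathbf 1^\perp$ in case (c). Let $\Pi$ be the orthogonal projection onto $E$ and put $w=\Pi\mu_1$. Then $R(x)=E\cap w(x)^\perp$.

**Function Class Complexity Assumption.** Let $H$ be a positive nonincreasing function with $H(\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$.

- **A.6** There are known classes $\mathcal A$ and $\mathcal M$ such that $\alpha,\zeta\in\mathcal A$ and $\mu_{st},\ \mu_{st}^2+\sigma_{st}^2\in\mathcal M$. For all small $\varepsilon$, their covering numbers satisfy
$$\log N(\varepsilon,\mathcal A,\|\cdot\|)\le H(\varepsilon),\qquad \log N(\varepsilon,\mathcal M,\|\cdot\|)=O(\varepsilon^{-\omega}).$$

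The corresponding assumption of Parikh et al. has $H(\varepsilon)\asymp\varepsilon^{-\omega_\alpha}$ with $\omega_\alpha\le\omega$. Ours also covers $\zeta$ and the second moments, because we estimate them. It places no complexity restriction on $\beta$.

### 4.2 Semiparametric Efficiency Bounds

Put $\Omega=\Sigma_0+\alpha^2\Sigma_1$ and define
$$r(x)=\arg\max_{v\in R(x)}\{2v^\top\Sigma_0c-v^\top\Omega v\},\qquad G=\mathbb E_0[r^\top\Omega r].\tag{1}$$

**Theorem 1 (Efficiency bounds).** *Let $\lambda>0$, and consider all laws satisfying A.1–A.3 and one case of A.5 for some $K$. In cases (b) and (c), suppose $|w|$ is bounded away from zero at $P$. The efficiency bound for $\tau$ at $P$ is $\mathbb V_0-G$. The efficient influence functions of the two samples are*
$$\psi_0=c^\top Z_0-\tau-r^\top(Z_0-\mu_0),\qquad\psi_1=\zeta\alpha\,r^\top(Z_1-\mu_1).$$

**Corollary 1.** *$G>0$ unless $\Sigma_0c\perp R(X)$ almost surely. With two arms and $c=(-1,1)^\top$, case (c) has $G=0$, while case (b) has*
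$$G=\mathbb E_0\left[\frac{\{\mu_{11}(\Sigma_0)_{00}+\mu_{10}(\Sigma_0)_{11}\}^2}{\mu_{11}^2\Omega_{00}+\mu_{10}^2\Omega_{11}}\right].\tag{2}$$
*This is positive whenever the auxiliary means are positive.*

*Remark 1.* Theorem 3 of Parikh et al. asserts that case (b) gives no gain. Its derivation treats the two arm-averaged regressions as unrelated nuisance functions, so it uses only the difference of the two link equations. That amounts to case (c) with two arms, where we agree that $G=0$. Section 5 gives a counterexample to the assertion for case (b) within their Gaussian model.

### 4.3 Attainable Gains under A.5(b) and A.5(c)

An **$(H,\omega)$-model** is a set $\mathcal P$ of laws satisfying A.1–A.6, in case (b) or (c), with common constants and classes, and with
$$\inf_{P\in\mathcal P}G(P)>0,\qquad\lim_{v\to0}\sup_{P\in\mathcal P}\nu(|w|\le v)=0.$$
All stochastic order statements, including A.4, are uniform over $\mathcal P$.

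An estimator $\hat\tau$ **secures the share** $\kappa\in[0,1]$ if, for every $M<\infty$,
$$\limsup_{n_0\to\infty}\ \sup_{P\in\mathcal P}\Big\{\mathbb E_P\min\{n_0(\hat\tau-\tau)^2,M\}-\big(\mathbb V_0(P)-\kappa G(P)\big)\Big\}\le0.$$
Let $\kappa^*(\mathcal P)$ be the supremum of the shares secured by arbitrary estimators, regular or not. Share $0$ is secured by the primary study alone, and share $1$ corresponds to the bound of Theorem 1.

For the lower bounds, a **base law** is any $P^\circ$ satisfying A.1–A.3 and A.5, with $\nu$ nonatomic, $|w|$ bounded away from zero and $G(P^\circ)>0$. Finally, define
$$\Lambda=\limsup_{\varepsilon\to0}\int_{\varepsilon^2}^{\varepsilon}\sqrt{H(v)}\,dv\in[0,\infty].$$

**Theorem 2 (Exact complexity threshold).** *Let $\lambda>0$.*

*(i) If $\Lambda<\infty$, every $(H,\omega)$-model satisfies*
$$\kappa^*(\mathcal P)\ge(1+C_1\Lambda)^{-2},$$
*where $C_1$ depends only on $K,J,c,\lambda,\omega$ and $\inf_{\mathcal P}G$. If $\Lambda=0$, the estimator $\hat\tau_1$ of Section 4.4 is asymptotically linear with influence functions $(\psi_0,\psi_1)$, uniformly over $\mathcal P$.*

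*(ii) If $\omega>2$, every base law belongs to an $(H,\omega)$-model, with known treatment probabilities, for which*
$$\kappa^*(\mathcal P)\le(1+C_2\Lambda^2)^{-1}.$$
*Here $C_2>0$ does not depend on $H$, and the right side is $0$ when $\Lambda=\infty$.*

**Corollary 2.** *Let $\lambda>0$, $\omega>2$, and suppose a base law exists. The whole gain is attainable in every $(H,\omega)$-model if and only if $\Lambda=0$. A positive share is attainable in every such model if and only if $\Lambda<\infty$. For $H(\varepsilon)\asymp\varepsilon^{-\omega_\alpha}$, the guaranteed share is $1$ if $\omega_\alpha<2$ and $0$ if $\omega_\alpha\ge2$.*

The warning of Parikh et al. is thus valid as a minimax statement precisely when $\Lambda=\infty$. A larger auxiliary study can make up for a more complex link.

**Theorem 3 (Required auxiliary sample size).** *Let $H(\varepsilon)=C_H\varepsilon^{-\omega_\alpha}$ with $2<\omega_\alpha\le\omega$, and put*
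$$q=\frac{\omega_\alpha(2+\omega)}{2(\omega_\alpha+\omega)}>1.$$

*(i) If $n_1/n_0^q\to\infty$, then $\hat\tau_1$ secures the share $1$ in every $(H,\omega)$-model.*

*(ii) If $\liminf n_1/n_0^q<\infty$, every base law belongs to an $(H,\omega)$-model with $\kappa^*<1$. If $\liminf n_1/n_0^q=0$, it belongs to one with $\kappa^*=0$.*

### 4.4 ATE Estimation

Let $\rho=\zeta\alpha$. In case (b), subtract the known $\beta$ from $Y$, from $\mu_0$ and from the estimate of $\mu_0$; this leaves $\tau$ unchanged. In both cases we then have $\Pi\mu_0=\alpha w$. Hence every bounded $E$-valued function $v$ satisfies
$$\mathbb E_0[v^\top\mu_0]=\mathbb E_1[\rho\,v^\top\mu_1].\tag{3}$$
We use (3) to build a control variate, with $v$ close to $r$ and adjusted so that errors in $\rho$ cancel.

**Step 1: Pilot estimates.** Set aside $\lceil n_s/\log n_s\rceil$ units of each study. If $\lambda=0$, set aside half of the auxiliary study instead. From these units estimate $\mu_s,\sigma^2_{st}$ and $\zeta$ by least squares over nets (Lemma 1), and $e_{st}$ as in A.4. Clip each estimate to its known range, and let $\hat Z_s$ be the plug-in version of $Z_s$.

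The tuning parameters are $u\to0$, $d\to0$ and $\varepsilon_*\le u$; their values are given in Appendix B. Let $\hat w=\Pi\hat\mu_1$ and $D=\{|\hat w|\ge u\}$. On $D$, let $\hat\alpha$ be $\hat w^\top\hat\mu_0/|\hat w|^2$ clipped to $[-K,K]$, let $\hat\rho=\hat\zeta\hat\alpha$, and let $\hat r\in E\cap\hat w^\perp$ be the plug-in solution of (1). Off $D$, set $\hat\rho=0$ and $\hat r=0$.

**Step 2: A rule for adjusting weights.** For a bounded function $h$ vanishing off $D$, let $Q=\inf\{v\ge0:\nu(|h|>v)\le u\}$. Define $r[h]=0$ off $D$, and on $D$ define
$$r[h]=\min\Big\{1,\frac Q{|h|}\Big\}\Big(\hat r-d\operatorname{sign}(h)\frac{\hat w}{|\hat w|}\Big).\tag{4}$$
The first factor is taken to be $1$ where $h=0$. These weights are uniformly bounded. So there is a known constant $C_0$ such that $\mathbb E_1[f^2(r[h]^\top\hat Z_1)^2]\le C_0\|f\|^2/9$ for all functions $f$ and $h$ of $X$.

**Step 3: Sequential balancing.** Let $O_1,\dots,O_N$ be the remaining auxiliary units. Put $\varepsilon_j=2^{-j}u$ for $j=0,\dots,k$, where $k$ is the first index with $\varepsilon_k\le\varepsilon_*$. Take an $\varepsilon_j/(2K)$-net of $\mathcal A$ and clip its elements to $[-K,K]$. Their pairwise products form an $\varepsilon_j$-net $\mathcal N_j$ for $\rho$, with $\log|\mathcal N_j|\le2H(\varepsilon_j/2K)$. Let
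$$\mathcal L_0=\{\pm(f-\hat\rho)1_D:f\in\mathcal N_0\},\qquad\mathcal L_j=\{\pm(f-f')1_D:f\in\mathcal N_j,\ f'\in\mathcal N_{j-1}\},$$
keeping in each $\mathcal L_j$ only the functions of norm at most $3\varepsilon_j$. Set
$$L_j=4H(\varepsilon_j/2K)+2\log N,\qquad\theta_j=\varepsilon_j^{-1}\sqrt{L_j/N}.$$
Give each $\ell\in\mathcal L_j$ the initial capital $\Phi_{\ell,0}=Ne^{-L_j}$. For $i=1,\dots,N$, compute
$$h_i=\sum_j\sum_{\ell\in\mathcal L_j}\theta_je^{-C_0L_j/N}\Phi_{\ell,i-1}\,\ell,\qquad r_i=r[h_i],\qquad\xi_i=r_i(X_i)^\top\hat Z_1(O_i),$$
and update
$$\Phi_{\ell,i}=\Phi_{\ell,i-1}\exp\big(x_{\ell,i}-x_{\ell,i}^2/2-C_0L_j/N\big),\qquad x_{\ell,i}=\theta_j\ell(X_i)\xi_i.$$

**Step 4: The estimator.** Let $\bar r=N^{-1}\sum_ir_i$, and let $\hat{\mathbb P}_s$ denote the average over the remaining units of study $s$. For $\kappa\in[0,1]$, define
$$\hat\tau_\kappa=\hat{\mathbb P}_0[c^\top\hat Z_0]-\kappa\Big\{\hat{\mathbb P}_0[\bar r^\top\hat Z_0]-\frac1N\sum_{i=1}^N\hat\rho(X_i)\xi_i\Big\}.$$

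## 5 Illustrations

**Two Scales with a Common Zero.** Suppose $\beta=0$, both studies randomize 1:1, and within each study the variances agree across arms. The ratio of the integrand in (2) to its counterpart for a fully known link is
$$\frac{(\mu_{10}+\mu_{11})^2}{2(\mu_{10}^2+\mu_{11}^2)}.$$
This is at least $1/2$ for positive scores, and at least $9/10$ if the arm means are within a factor of two of each other.

For a concrete case, take no covariates, $n_0=n_1$, standard Gaussian errors, $\alpha=1$ and $\mu_1=(1,2)^\top$. The bound is $4$ with primary data alone and $2$ with a known link. With $\alpha$ unknown, Theorem 2(i) attains $2.2$ uniformly near this law, whereas Theorem 3 of Parikh et al. gives $4$.

**Entropies near the Threshold.** Write $\ell=\log(1/\varepsilon)$, and let $\lambda>0$ and $\omega>2$.

| $H(\varepsilon)$ for small $\varepsilon$ | $\int_0\sqrt H$ | $\Lambda$ | Guaranteed gain |
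|---|---|---|---|
| $\varepsilon^{-2}\ell^{-b}$, $b>2$ | finite | $0$ | full |
| $\varepsilon^{-2}(\ell\log\ell)^{-2}$ | infinite | $0$ | full |
| $\varepsilon^{-2}\ell^{-2}$ | infinite | $\log2$ | partial |
| $\varepsilon^{-2}\ell^{-b}$, $b<2$ | infinite | $\infty$ | none |

## 6 Discussion & Conclusion

**Summary.** A study with a different outcome can improve first-order precision when the link is unknown. For studies of comparable size, the single number $\Lambda$ decides whether all, part or none of the gain can be guaranteed. For more complex links with polynomial entropy, the whole gain returns once $n_1\gg n_0^q$.

**Limitations & Future Work.** The lower bounds are worst-case over classes with the given entropy, and they use the freedom in the error distribution. Additional structure, such as Hölder smoothness or exactly Gaussian errors, may permit more. Theorem 2(ii) does not cover $\omega=2$, and for $0<\Lambda<\infty$ we determine the share only up to constants. The estimator enumerates nets and uses the reference measure $\nu$, so a practical version remains to be found. We also need the link to be correct and every arm to appear in both studies. The latter condition excludes the case study of Parikh et al., whose auxiliary trial used only one of the two medications.

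## Appendix A. Proof of Theorem 1 (Efficiency Bounds)

The first-order condition in (1) is $\Sigma_0c-\Omega r\perp R(x)$. Therefore
$$r^\top\Sigma_0c=r^\top\Omega r,\qquad\Sigma_0c-\Omega r=\dot\alpha\mu_1+\dot\beta\mathbf 1,\tag{5}$$
for functions $\dot\alpha,\dot\beta$, each of which is zero when the corresponding coefficient is known. The first identity gives $|r|\le C$. The functions $\dot\alpha,\dot\beta$ are bounded when $|w|$ is bounded below.

**The pair $(\psi_0,\psi_1)$ is a gradient.** Take a submodel $P^\epsilon$ that is differentiable in quadratic mean, with $K$ fixed along it. Bounded conditional second moments give $\|\mu_s^\epsilon-\mu_s\|=O(\epsilon)$. Since $r\in R$,
$$r^\top(\mu_0^\epsilon-\alpha\mu_1^\epsilon-\beta\mathbf 1)=(\alpha^\epsilon-\alpha)\,r^\top(\mu_1^\epsilon-\mu_1).$$
This is zero in case (a). In the other cases its $L^1$ norm is $O(\epsilon^2)$, because
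$$(\alpha^\epsilon-\alpha)w=\Pi(\mu_0^\epsilon-\mu_0)-\alpha^\epsilon\Pi(\mu_1^\epsilon-\mu_1).$$
So $\tau(P^\epsilon)$ has the same derivative as
$$\tau(P^\epsilon)-\int r^\top(\mu_0^\epsilon-\alpha\mu_1^\epsilon-\beta\mathbf 1)\,dP_0^X.$$
The nonparametric gradient of this functional is $(\psi_0,\psi_1)$. By (5),
$$\mathbb E_0\psi_0^2+\lambda\mathbb E_1\psi_1^2=\operatorname{Var}_0(c^\top\mu_0)+\mathbb E_0[(c-r)^\top\Sigma_0(c-r)+\alpha^2r^\top\Sigma_1r]=\mathbb V_0-G.\tag{6}$$

**The variance cannot be lowered.** Let $V^b$ be $V$ clipped to $[-b,b]$, and in each study put
$$g=\frac{V^b-\mathbb E[V^b\mid X,T]}{\operatorname{Cov}(V,V^b\mid X,T)}.$$
By A.3, for large $b$ the following hold conditionally on $(X,T)$ and uniformly:
$$|g|\le Cb,\quad\mathbb Eg=0,\quad\mathbb E[Vg]=1,\quad|\mathbb E[V^2g]|\le C,\quad\mathbb Eg^2\to\sigma^{-2}\ \text{ as }b\to\infty.\tag{7}$$
Multiplying a conditional outcome density by $1+\Delta g$ therefore shifts its mean by exactly $\Delta$. We call this a *tilt*.

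Move $(\alpha,\beta,\mu_1)$ linearly in the direction $(\dot\alpha,\dot\beta,\alpha\Sigma_1r)$, define $\mu_0$ by the link, and realize the new means by tilts. By (5), $\mu_0$ has derivative $\Sigma_0(c-r)$. Also multiply the primary covariate density by $1+\epsilon(c^\top\mu_0-\tau)$.

Along this submodel $\tau$ has derivative $\mathbb V_0-G$. The information per primary unit tends to (6) as $b\to\infty$. The Cramér–Rao bounds of these submodels thus approach $\mathbb V_0-G$, which proves the theorem.

Corollary 1 follows from the first-order condition. For two arms, $R=\{0\}$ in case (c), and $R$ is spanned by $(\mu_{11},-\mu_{10})^\top$ in case (b). ∎

## Appendix B. Proofs of Theorems 2(i) and 3(i) (Upper Bounds)

**Lemma 1 (Pilot rates).** *Suppose a conditional mean, a conditional second moment or $\zeta$ lies in a known class with entropy $O(\varepsilon^{-p})$. From at least $m$ units of each relevant study, it can be estimated with error $O_p(m^{-1/(2+p)})$.*

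*Proof.* Call the target $f_0$, and take a clipped $\varepsilon$-net with $\varepsilon=m^{-1/(2+p)}$. For a moment, minimize over the net the squared loss for $V$ or $V^2$ in the relevant arm. For $\zeta$, minimize the empirical version of $\mathbb E_1f^2-2\mathbb E_0f$.

The excess loss of $f$ has mean of order $\|f-f_0\|^2$. By A.2 and A.3, its summands satisfy Bernstein's moment condition with variance factor $C\|f-f_0\|^2$ and constant scale. Bernstein's inequality and a union bound show that every empirical excess loss differs from its mean by at most half that mean plus a common term of order $O_p(\varepsilon^{-p}/m)$. Comparing the minimizer with the net point nearest $f_0$ finishes the proof. ∎

We will choose the tuning parameters so that $N\varepsilon_*^2\to\infty$ and the event
$$\mathcal G=\big\{\|\hat\mu_1-\mu_1\|\le du^3,\quad\|\hat\mu_0-\mu_0\|+\|\hat\zeta-\zeta\|\le u^3\big\}$$
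has probability tending to one. Expectations below are conditional on the pilot data until the risk calculation.

We record three facts about the pilots. First, on $D$ we have $|\hat\alpha-\alpha|\le(|\hat\mu_0-\mu_0|+K|\hat\mu_1-\mu_1|)/|\hat w|$. Hence, on $\mathcal G$ and for large $n_0$,
$$\|(\hat\rho-\rho)1_D\|\le Cu^2\le u.\tag{8}$$

Second, the solution of (1) is uniformly continuous in its inputs where $|w|\ge v$, for each $v>0$. The weights are bounded, and $\nu(|w|\le v)\to0$ uniformly. So $\|\hat r-r\|=o_p(1)$. The first factor in (4) differs from one on a set of measure at most $u$, so
$$\sup_h\|r[h]-r\|\le\|\hat r-r\|+C(d+\sqrt u)=o_p(1).\tag{9}$$

Third, let $\tilde\mu_s=\mathbb E_s[\hat Z_s\mid X]$, so that $\tilde\mu_{st}=\hat\mu_{st}+(e_{st}/\hat e_{st})(\mu_{st}-\hat\mu_{st})$. By A.4 and Lemma 1,
$$|\tilde\mu_s-\hat\mu_s|\le C|\mu_s-\hat\mu_s|,\qquad\int|\tilde\mu_s-\mu_s|\,d\nu=o_p(n_0^{-1/2}).\tag{10}$$

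**Lemma 2 (Balance).** *With probability tending to one,*
$$\Big|\frac1N\sum_i(\rho-\hat\rho)(X_i)\xi_i\Big|\le\frac C{\sqrt N}\Big(\int_{\varepsilon_*/8K}^u\sqrt{H(v)}\,dv+u\sqrt{\log N}\Big)+Cd\varepsilon_*.$$

*Proof.* Work on $\mathcal G$.

*The drift is nonpositive.* We have $r[h]\in E$, and on $D$ we have $\hat r^\top\hat w=0$ and $|\hat w|\ge u$. So (4) and (10) give
$$h\,r[h]^\top\tilde\mu_1\le\min(|h|,Q)\,\{-du+C|\hat\mu_1-\mu_1|\}.$$
By the definition of $Q$, $\nu(|h|\ge Q)\ge u$. For large $n_0$ and every $h$, it follows that
$$\mathbb E_1[h\,r[h]^\top\hat Z_1]\le Q\,(-du^2/K+Cdu^3)\le0.\tag{11}$$
The same decomposition gives
$$\|r[h]^\top\tilde\mu_1\|\le Cd.\tag{12}$$

*Total capital is a supermartingale.* The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Write $\mathbb E^{i-1}$ for expectation given the first $i-1$ units. For $\ell\in\mathcal L_j$ we have $\mathbb E^{i-1}x_{\ell,i}^2\le C_0L_j/N$, and therefore
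$$\mathbb E^{i-1}\Phi_{\ell,i}\le\Phi_{\ell,i-1}\big(1+e^{-C_0L_j/N}\,\mathbb E^{i-1}x_{\ell,i}\big).$$
Summing over $j$ and $\ell$, the expected increase in total capital is at most $\mathbb E^{i-1}[h_i(X_i)\xi_i]$. This is nonpositive by (11).

The initial total is at most $2(k+1)/N\le1$. By Markov's inequality, with probability at least $1-1/N$ every $\Phi_{\ell,N}$ is at most $N$. On that event, for all $j$ and all $\ell\in\mathcal L_j$,
$$\theta_j\Big|\sum_i\ell(X_i)\xi_i\Big|\le(1+C_0)L_j+\frac{\theta_j^2}2\sum_i\ell(X_i)^2\xi_i^2.\tag{13}$$

*Chaining.* Choose $f_j\in\mathcal N_j$ with $\|f_j-\rho\|\le\varepsilon_j$. Put $\ell_0=(f_0-\hat\rho)1_D$ and $\ell_j=(f_j-f_{j-1})1_D$. By (8) and the triangle inequality, $\ell_j\in\mathcal L_j$ for every $j$.

The variables $\ell_j(X_i)^2\xi_i^2$ have conditional mean at most $C_0\varepsilon_j^2$. Their conditional variance is at most $C\varepsilon_j^2$, because $\ell_j$ is bounded and $\xi_i$ has bounded fourth moment given $X_i$ and the past. By Chebyshev's inequality for martingales, their sum exceeds $2C_0N\varepsilon_j^2$ with probability at most $C/(N\varepsilon_j^2)$. These probabilities add up to at most $C/(N\varepsilon_*^2)\to0$.

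Outside these events, summing (13) along the chain gives
$$\Big|\sum_i(f_k-\hat\rho)(X_i)\xi_i\Big|\le(1+2C_0)\sqrt N\sum_j\varepsilon_j\sqrt{L_j}.$$
Here we used that $\xi_i=0$ when $X_i\notin D$. Since $H$ is nonincreasing,
$$\varepsilon_j\sqrt{H(\varepsilon_j/2K)}\le4K\int_{\varepsilon_j/4K}^{\varepsilon_j/2K}\sqrt H.$$
Together with $\sum_j\varepsilon_j\le2u$, this gives the first term of the lemma.

It remains to bound $N^{-1}\sum_i(\rho-f_k)(X_i)\xi_i$. Its predictable part is at most $Cd\varepsilon_*$ in absolute value, by (12). Its martingale part has standard deviation at most $C\varepsilon_*/\sqrt N=o(u\sqrt{\log N/N})$. ∎

**Expansion of the estimator.** Define
$$U=\sqrt{n_0}\,\hat{\mathbb P}_0[c^\top Z_0-\tau],\qquad U'=\sqrt{n_0}\big(\hat{\mathbb P}_0[r^\top Z_0]-\hat{\mathbb P}_1[\rho\,r^\top Z_1]\big),$$
$$B=\frac{\sqrt{n_0}}N\sum_i(\rho-\hat\rho)(X_i)\xi_i.$$
We claim that
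$$\sqrt{n_0}(\hat\tau_\kappa-\tau)=U-\kappa(U'+B)+o_p(1).\tag{14}$$

The term in braces in the definition of $\hat\tau_\kappa$ equals
$$\hat{\mathbb P}_0[\bar r^\top\hat Z_0]-N^{-1}\sum_i\rho(X_i)\xi_i+B/\sqrt{n_0}.$$
The function $\bar r$ is independent of the remaining primary units. Center the first average conditionally on $\bar r$, and center each term of the second at its conditional mean given the past. The two centerings differ by
$$\mathbb E_0[\bar r^\top\tilde\mu_0]-\mathbb E_1[\rho\,\bar r^\top\tilde\mu_1],$$
which is $o_p(n_0^{-1/2})$ by (3) and (10).

In the centered sums, replace $\bar r$ and $r_i$ by $r$, and $\hat Z_s$ by $Z_s$. By (9) and consistency of the pilots, the change has conditional variance $o_p(1/n_0)$. The same argument applies to $\hat{\mathbb P}_0[c^\top\hat Z_0]$. Since $r^\top\mu_0=r^\top\mu_1=0$, this proves (14).

The summands of $U-U'$ are $\psi_0$ and $\psi_1$. By (5), uniformly over $\mathcal P$,
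$$\mathbb EU^2\to\mathbb V_0,\qquad\mathbb E[UU']\to G,\qquad\mathbb EU'^2\to G.\tag{15}$$

**Proof of Theorem 2(i).** Since $(\varepsilon-\varepsilon^2)\sqrt{H(\varepsilon)}\le\Lambda+o(1)$, we have $H(\varepsilon)=O(\varepsilon^{-2})$. Take
$$\gamma=\frac1{5(2+\max(\omega,2))},\qquad d=u=n_0^{-\gamma},\qquad\varepsilon_*=(n_0d)^{-1/2}.$$
The pilot errors are $O_p((n_0/\log n_0)^{-5\gamma})$, so $\mathcal G$ has probability tending to one. Also $N\varepsilon_*^2\to\infty$.

For large $n_0$, the range of integration in Lemma 2 lies in $[n_0^{-1/2},n_0^{-\gamma}]$. This interval is covered by $\lceil\log_2(1/2\gamma)\rceil$ intervals $[\varepsilon^2,\varepsilon]$ with $\varepsilon\le n_0^{-\gamma}$. Moreover $u\sqrt{\log N}\to0$ and $\sqrt{n_0}\,d\varepsilon_*=\sqrt d\to0$. Hence $B=B'+o_p(1)$, where $B'$ is $B$ clipped to $[-C\Lambda,C\Lambda]$. If $\Lambda=0$, then (14) gives the asymptotic linearity.

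In general, $B'$ depends only on the pilot and auxiliary data, so $\mathbb E[UB']=0$. Let $C_1=C/\inf_{\mathcal P}\sqrt G$. By (15),
$$\mathbb E\{U-\kappa(U'+B')\}^2\le\mathbb V_0-2\kappa G+\kappa^2G(1+C_1\Lambda)^2+o(1).$$
At $\kappa=(1+C_1\Lambda)^{-2}$ the right side is $\mathbb V_0-\kappa G+o(1)$. The truncated loss is bounded and Lipschitz, so the $o_p(1)$ terms do not affect it. ∎

**Proof of Theorem 3(i).** Here $\lambda=0$ and $N\asymp n_1$. Take
$$d=u^{-4}n_1^{-1/(2+\omega)},\qquad\varepsilon_*=n_1^{-\omega/(\omega_\alpha(2+\omega))}.$$
If $u\to0$ slowly enough, then $d\to0$, $\varepsilon_*\le u$, and $\mathcal G$ has probability tending to one. Since $\omega_\alpha>2$, we also have $N\varepsilon_*^2\to\infty$. Direct calculation gives
$$n_1^{-1/2}\varepsilon_*^{1-\omega_\alpha/2}=n_1^{-1/(2+\omega)}\varepsilon_*=n_1^{-1/(2q)}.$$
By Lemma 2, with probability tending to one,
$$|B|\le Cu^{-4}(n_0^q/n_1)^{1/(2q)}+C\sqrt{n_0\log n_1/n_1}.$$
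This tends to zero if $u\to0$ slowly enough. Now apply (14) and (15) with $\kappa=1$. ∎

## Appendix C. Proofs of Theorems 2(ii) and 3(ii) (Lower Bounds)

We construct laws that satisfy the link but whose mixture is indistinguishable from a law that violates it. Unprimed quantities refer to the base law $P^\circ$.

**Lemma 3.** *There is $c_0>0$, depending only on $P^\circ,K,J,c$ and $\lambda$, with the following property. Suppose that, along a subsequence of sample sizes, we have $O(\log n)$ levels $j$ with positive numbers $\delta_j,\eta_j,H_j$, where $\delta_j$ decreases by a factor of at least two from each level to the next. Put*
$$p_j=\frac{\delta_j\eta_j}{\sum_i\delta_i\eta_i},\qquad z_n=\sqrt{n_0}\sum_j\delta_j\eta_j.$$
*Assume that $z_*=\liminf z_n\in(0,\infty]$ and that:*

- *(L1) $H_j\ge12\log n$ and $n(\delta_j^2+\eta_j^2)\le c_0H_j$ for all $j$;*
- *(L2) $\sum_{j:\,4\delta_j\ge\varepsilon}H_j\le H(\varepsilon)/2$ for all $\varepsilon>0$;*
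- *(L3) there are numbers $b_n=o(1/\log n_0)$ with $\sum_jH_j=O(b_n^{-\omega})$ and*
$$\max_j\frac{\delta_j+\eta_j}{\sqrt{p_j}}+\frac{\log n_0}{\sqrt{n_0}}\le b_n.$$

*Then $P^\circ$ belongs to an $(H,\omega)$-model, with known treatment probabilities, for which $\kappa^*\le(1+Gz_*^2/\pi^2)^{-1}$.*

*Proof.* **Step 1: Construction.** Partition the covariate space into cells $\mathcal X_j$ with $\nu(\mathcal X_j)=p_j$. On $\mathcal X_j$ choose $N_j=\lfloor e^{H_j}\rfloor$ orthogonal functions $\varphi_{jl}$ with values $\pm1$, extended by zero elsewhere. Both choices are possible because $\nu$ is nonatomic. A choice of one index $l_j$ per level defines a sign function $\varphi=\sum_j\varphi_{jl_j}$.

On $\mathcal X_j$ let
$$A_1=\frac{\delta_j}{z_n\sqrt{p_j}},\qquad A_2=\frac{\eta_j}{\sqrt{p_j}}.$$
Then $A_1A_2=n_0^{-1/2}$ everywhere. For $|y|\le\log n_0$ and $|z|\le\min(z_n,\log n_0)$, set
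$$\alpha'=\alpha+\frac{y\dot\alpha}{\sqrt{n_0}}+zA_1\varphi,\qquad\beta'=\beta+\frac{y\dot\beta}{\sqrt{n_0}},$$
$$\mu_1'=\mu_1+\frac{(y-z)\alpha\Sigma_1r}{\sqrt{n_0}}+A_2\varphi\,\Omega r,\qquad\mu_0'=\alpha'\mu_1'+\beta'\mathbf 1.$$
Realize these means by the tilts (7) with $b=\log n_0$. Multiply the primary covariate density by $1+y(c^\top\mu_0-\tau)/\sqrt{n_0}$, and leave the treatment probabilities unchanged. Call the resulting law $P_{y,z,\varphi}$.

All parameter changes are uniformly $O(b_n)$. By (L3), for large $n_0$ these laws are well defined and satisfy A.2–A.5 with a larger fixed $K$. They are compatible with A.1, by drawing the potential outcomes independently of $(S,T)$ given $X$. Their values of $w$, $\mathbb V_0$ and $G$ converge uniformly to those of $P^\circ$.

Since $\varphi^2=1$, we can write $\mu_s'=\mu_s+\Delta_s+\varphi\Gamma_s$, where $\Delta_s$ and $\Gamma_s$ do not depend on $\varphi$. By (5),
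$$\Delta_1=\frac{(y-z)\alpha\Sigma_1r}{\sqrt{n_0}},\qquad\Delta_0=\frac{y\Sigma_0(c-r)+z\Sigma_0r}{\sqrt{n_0}}+\frac{y(y-z)\dot\alpha\alpha\Sigma_1r}{n_0}.\tag{16}$$
On $\mathcal X_j$ we have $|\Gamma_s|\le C(\delta_j+\eta_j)/\sqrt{p_j}$. Let $Q_{y,z}$ be the law constructed in the same way with means $\mu_s+\Delta_s$. It need not satisfy the link.

**Step 2: Entropy.** Fix a sample size and rescale the range of $(y,z)$ to the unit square. All the functions above, and the second moments, are then uniformly Lipschitz in $(y,z)$. So a grid of $O(\varepsilon^{-2})$ points approximates them to within $\varepsilon/2$.

Deleting from $\alpha'$ the levels with $4\delta_j<\varepsilon$ changes it in norm by at most $(\sum_{4\delta_j<\varepsilon}\delta_j^2)^{1/2}\le\varepsilon/2$. By (L2), the slopes and density ratios therefore have covering number at most $C\varepsilon^{-2}e^{H(\varepsilon)/2}$.

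The means and second moments lie within $Cb_n$ of those of $P^\circ$. For $\varepsilon\le Cb_n$, their entropy is at most $\sum_jH_j+C\log(1/\varepsilon)=O(\varepsilon^{-\omega})$, by (L3).

Discard an initial segment of the subsequence, and thin it so that its $k$th member has $b_n\le2^{-k}$. Let $\mathcal P$ consist of $P^\circ$ and all the laws $P_{y,z,\varphi}$ along this subsequence. At scale $\varepsilon$, only $O(\log(1/\varepsilon))$ members contribute functions farther than $\varepsilon$ from those of $P^\circ$. Since $H(\varepsilon)/\log(1/\varepsilon)\to\infty$, the set $\mathcal P$ is an $(H,\omega)$-model.

**Step 3: The signs cannot be detected.** Draw the indices $l_j$ independently and uniformly. For one unit of study $s$, the likelihood ratio of $P_{y,z,\varphi}$ to $Q_{y,z}$ is $1+\varphi(X)k_s(O)$, where
$$k_s=\frac{\Gamma_{sT}\,g}{1+\Delta_{sT}\,g},\qquad\mathbb E_Q[k_s\mid X]=0,\qquad\mathbb E_Q[k_s^2\mid X]\le C|\Gamma_s|^2.$$
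Put
$$F=\sum_sn_s\,\mathbb E_Q[k_s^2\mid X]\,\frac{dQ_s^X}{d\nu}.$$
For large $n_0$ we have $0\le F\le n$. If $c_0$ is small enough, (L1) gives $\int_{\mathcal X_j}F\,d\nu\le H_j/2$.

Let $\mathsf L_\varphi$ be the likelihood ratio of the full data. Using $1+x\le e^x$,
$$\mathbb E_Q[\mathsf L_\varphi\mathsf L_{\varphi'}]=\prod_s\big(1+\mathbb E_Q[\varphi\varphi'k_s^2]\big)^{n_s}\le\prod_j\exp\Big(\int\varphi_{jl_j}\varphi_{jl_j'}F\,d\nu\Big).$$
For fixed $j$ and $l$, Bessel's inequality gives $\sum_{l'}(\int\varphi_{jl}\varphi_{jl'}F\,d\nu)^2\le n^2$. So at most $n^4$ of these integrals exceed $1/n$, and none exceeds $H_j/2$. Averaging over independent $\varphi$ and $\varphi'$,
$$\mathbb E_Q\big[(\mathbb E_\varphi\mathsf L_\varphi)^2\big]\le\prod_j\Big(e^{1/n}+\frac{n^4e^{H_j/2}}{N_j}\Big)\le(e^{1/n}+2n^{-2})^{O(\log n)}\to1.$$
Hence the total variation distance between the mixture over $\varphi$ and the law of the data under $Q_{y,z}$ tends to zero, uniformly in $(y,z)$.

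The targets are also close. We have $\tau(P_{y,z,\varphi})-\tau(Q_{y,z})=\int\varphi\,c^\top\Gamma_0\,dQ_0^X$. By Bessel's inequality, its mean absolute value over $\varphi$ is at most $C\sum_jN_j^{-1/2}=o(n_0^{-1/2})$.

**Step 4: A two-parameter problem.** Fix $\bar y<\infty$ and $0<\bar z<z_*$. Give $y$ and $z$ independent priors on $[-\bar y,\bar y]$ and $[-\bar z,\bar z]$, with densities proportional to $\cos^2(\pi y/2\bar y)$ and $\cos^2(\pi z/2\bar z)$. The prior information matrix is $I_{\rm pr}=\operatorname{diag}(\pi^2/\bar y^2,\pi^2/\bar z^2)$.

Let $\Psi(y,z)=\sqrt{n_0}\{\tau(Q_{y,z})-\tau(P^\circ)\}$. The truncated loss is bounded and Lipschitz. By Step 3, the maximal risk of any estimator over the laws $P_{y,z,\varphi}$ is therefore at least the Bayes risk for estimating $\Psi$ under $Q_{y,z}$, minus $o(1)$.

On the support of the prior, $\Psi$ stays in a fixed bounded interval. Projecting an estimator onto that interval reduces its error and makes the truncation inactive for large $M$. So we may use squared loss.

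By (5), (7) and (16), uniformly on the support of the prior,
$$\nabla\Psi\to(\mathbb V_0-G,\ G)^\top,\qquad I(y,z)\to\operatorname{diag}(\mathbb V_0-G,\ G),$$
where $I$ is the Fisher information of the full data. Indeed, the $yy$ entry tends to the middle expression in (6), and the $zz$ entry tends to $\mathbb E_0[r^\top\Omega r]=G$. The off-diagonal entry tends to
$$\mathbb E_0[(c-r)^\top\Sigma_0r-\alpha^2r^\top\Sigma_1r]=0.$$
These limits also hold when $\lambda=0$, since then $\Sigma_1=0$ and $\Delta_1=0$.

The van Trees inequality (Gill and Levit, 1995) applies to a smooth parametric family with a prior density vanishing on the boundary. It bounds the Bayes squared risk below by $(\mathbb E\nabla\Psi)^\top(\mathbb EI+I_{\rm pr})^{-1}\mathbb E\nabla\Psi$, with expectations taken over the prior. Here this bound converges to
$$\frac{(\mathbb V_0-G)^2}{\mathbb V_0-G+\pi^2/\bar y^2}+\frac{G^2}{G+\pi^2/\bar z^2}.$$
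If an estimator secures the share $\kappa$, this quantity is at most $\mathbb V_0-\kappa G$. Letting $\bar y\to\infty$ and $\bar z\uparrow z_*$ gives $\kappa\le(1+Gz_*^2/\pi^2)^{-1}$. ∎

**Proof of Theorem 2(ii).** There is nothing to prove if $\Lambda=0$, so let $\Lambda>0$.

*Reduction.* We may assume that $H(\varepsilon)\le L^2\varepsilon^{-2}$ for some $L$ and all small $\varepsilon$. Otherwise replace $H$ by the smaller function $\min(H,\varepsilon^{-2})$. At a point where $\varepsilon^2H(\varepsilon)=L_\varepsilon^2>1$, the new function equals $v^{-2}$ for $v\in[\varepsilon/L_\varepsilon,\varepsilon]$. The integral defining $\Lambda$ is then at least $\min\{\log L_\varepsilon,\log(1/\varepsilon)\}$, so the new function has $\Lambda=\infty$.

*Choosing a window of scales.* Since $\omega>2$, we can fix $a\in(0,1/2)$ with $2(1+a)\le\omega(1-2a)$. Let $v_j=2^{-j}\sqrt{H(2^{-j})}$, so that $v_j\le L$ for large $j$. Monotonicity gives $\int_{2^{-j}}^{2^{1-j}}\sqrt H\le v_j$, and hence $\limsup_m\sum_{j=m}^{2m}v_j\ge\Lambda$.

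The integers in $[m,2m]$ are covered by $\lceil1/a\rceil$ windows $[m',(1+a)m']$ with $m'\ge m$. So along some sequence $m\to\infty$,
$$\liminf\sum_{m\le j\le(1+a)m}v_j\ge\Lambda/\lceil1/a\rceil.$$

*Choosing the levels.* Within such a window, set $H_m=H(2^{-m})/2$ and $H_j=\{H(2^{-j})-H(2^{1-j})\}/2$ for $j>m$. Since $\sqrt{H(2^{-j})}\le\sum_{i=m}^j\sqrt{2H_i}$,
$$\sum_jv_j\le2\sqrt2\sum_j2^{-j}\sqrt{H_j}.$$
Keep only the levels with $2^{-j}\sqrt{H_j}\ge m^{-2}$. This lowers the last sum by $O(1/m)$. Take
$$n_0=\lfloor2^{(4-a)m}\rfloor,\qquad\delta_j=2^{-j-2},\qquad\eta_j=\sqrt{\frac{c_0H_j}{2n}},\qquad b_n=2^{-(1-2a)m}.$$

*Checking the conditions.* Since $\lambda>0$, we have $n\asymp n_0$.

- (L1) holds because $H_j\ge m^{-4}2^{2m}$, while $n\delta_j^2=O(2^{(2-a)m})$.
- (L2) holds by telescoping.
- For (L3), note that $p_j\ge1/\{Lm^2(m+1)\}$, $\ \delta_j\le2^{-m}$ and $\eta_j=O(2^{-(1-3a/2)m})$. Also $\sum_jH_j\le L^22^{2(1+a)m}\le L^2b_n^{-\omega}$.

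Finally,
$$z_n=\frac14\sqrt{\frac{c_0n_0}{2n}}\sum_j2^{-j}\sqrt{H_j}.$$
So $z_*\ge C'\Lambda$ for a constant $C'>0$ that depends only on $c_0$, $\lambda$ and $a$. Lemma 3 gives the result with $C_2=GC'^2/\pi^2$. ∎

**Proof of Theorem 3(ii).** Pass to a subsequence along which $n_1/n_0^q$ tends to its lower limit. Use a single level, with
$$H_1=n^{\omega/(2+\omega)},\qquad\eta_1=c_1H_1^{-1/\omega},\qquad\delta_1=c_1H_1^{-1/\omega_\alpha}\le\eta_1,\qquad b_n=3\eta_1.$$
Then $n\eta_1^2=c_1^2H_1$ and $H(4\delta_1)=C_H(4c_1)^{-\omega_\alpha}H_1$. So (L1) and (L2) hold for a small constant $c_1>0$. Since $n\asymp n_1$,
$$z_n=c_1^2\sqrt{n_0}\,n^{-1/(2q)}\asymp(n_0^q/n_1)^{1/(2q)}.$$
Thus $z_*>0$, and $z_*=\infty$ if the lower limit is zero. In particular $n_0^{-1/2}=O(\delta_1\eta_1)$, so $\log n_0/\sqrt{n_0}=o(\eta_1)$ and (L3) holds. Lemma 3 completes the proof. ∎
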